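# On outperforming a benchmark with foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an investor in a multidimensional geometric Brownian market who sees part or all of the future, on a deterministic schedule, and faces a convex cost or constraint on changes of the portfolio weights. If the optimal expected growth rate is finite, the power utility problem has exactly the value of a mean–variance problem in which only the conditional expectation of the portfolio given the past is charged for risk. If that growth rate stays bounded and a nondegeneracy condition holds, the optimal decay rate of the probability of outperforming a stochastic benchmark is given by Roy's safety-first ratio for this notion of risk. We prove the same for the shortfall probability under complete foresight, and also under a fixed look-ahead with superadditive costs, away from the thresholds where the rate is infinite. Under the same boundedness and nondegeneracy conditions, foresight affects the rates at all nontrivial thresholds or at none.

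## 1 Introduction

A fund manager is often judged by whether the fund finishes ahead of an index. Let $L_t$ denote the growth rate over $[0,t]$ of the ratio of wealth to the benchmark. Browne [4] studied goals of this kind for geometric Brownian motions. Pham [19] and Stutzer [25] proposed to optimise the exponential decay rates of $P(L_t\ge q)$ and $P(L_t\le q)$, respectively. Puhalskii [20] found both optimal rates for the multidimensional model and showed that constant proportion portfolios attain them. Economic factors are treated in Hata, Nagai and Sheu [10], Puhalskii and Stutzer [22], and Puhalskii [21]. In all of this work the portfolios are adapted.

The heuristic by which the rates are found in [20] has a curious feature. The investor is allowed to pick a portfolio from a class $\mathcal A$ *after* seeing the whole price path, and the resulting return is treated as a continuous function of that path. The rates so obtained turn out to be those of an investor with no foresight at all. This prompts the question of the present paper. When is foresight really worthless for the decay rates, and what replaces them when it is not?

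We answer it for convex classes, and more generally for convex costs, allowing partial foresight as well. For constant portfolios, the rates in [20] come from optimising the safety-first ratio $(\text{mean}-q)/\text{volatility}$ of Roy [23]. This is natural, since those portfolios have Gaussian returns. With foresight the returns are not Gaussian. We show that Roy's rule survives nevertheless, provided that the volatility of a portfolio $\pi$ is computed from $E(\pi_s\mid\mathcal F_s)$. We assume that the gain in expected growth due to foresight stays bounded and that the tradable part of the benchmark is not the growth optimal portfolio. For the shortfall probability, the matching lower bound is proved under complete foresight and in a time-homogeneous setting.

The basis is an exact finite-horizon identity between a power utility problem and a mean–variance problem. It also gives bounds on the rates in terms of a single number, the gain $g$ in expected growth. The effect of foresight lies between that of a riskless subsidy $g$ and that of one more independent asset with Sharpe ratio $\sqrt{2g}$. For symmetric classes and complete foresight we sharpen this by a chi-square comparison inequality.

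The closest results we know of concern exponential utility. Schied, Schöneborn and Tehranchi [24] reduce an adapted execution problem with convex costs to a deterministic mean–variance problem. Bank, Dolinsky and Rásonyi [1] solve a problem with look-ahead for one asset and quadratic costs. Our identity allows foresight and general convex costs together. The value of foresight for logarithmic utility was studied by Pikovsky and Karatzas [18].

Our main tool is the variational formula of Boué and Dupuis [3], see also Borell [2]. For complete foresight and a positive exponent, the identity amounts to exchanging two suprema in that formula. A similar step is used for spin glasses by Mourrat [15]. The exponent 1, which we exclude, leads to the Wills functional, see Mourtada [16].

Section 2 describes the model and states the results. Section 3 analyses the mean–variance problem. Sections 4–6 contain the proofs of the theorems, and Section 7 gives examples.

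## 2 The model, a heuristic, and the main results

Fix a horizon $t$. Let $\Omega$ be the space of continuous paths $[0,t]\to\mathbb R^m$ starting at zero, with Wiener measure $P$, coordinate process $W$ and natural filtration $(\mathcal F_s)$. The interest rate is $r$. The $n$ risky assets and the benchmark obey
$$\frac{dS^i_s}{S^i_s}=a^i\,ds+b^i\cdot dW_s,\qquad \frac{dI_s}{I_s}=\alpha\,ds+\beta\cdot dW_s .$$
Let $b$ be the matrix with rows $b^i$. We assume that $c=bb^T$ is invertible and that the initial wealth is $I_0$. As in [20], for $x\in\mathbb R^n$ put
$$M(x)=x\cdot(a-r\mathbf 1)-\tfrac12x\cdot cx+r-\alpha+\tfrac12|\beta|^2,\qquad N(x)=b^Tx-\beta .$$
The growth optimal portfolio is $x_0=c^{-1}(a-r\mathbf 1)$. With $w=M(x_0)$ and $p=-N(x_0)$, we have $M(x)=w-\frac12|N(x)+p|^2$. Let $p^{(1)}$ and $p^{(2)}$ be the projections of $p$ onto the range of $b^T$ and the nullspace of $b$.

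The investor is described by two objects, both of which may depend on $t$.

- The *cost* is a convex lower semicontinuous function $C_t:L_2([0,t],\mathbb R^n)\to[0,\infty]$ that vanishes on constants. A *constraint* is a cost equal to $0$ on a closed convex class $\mathcal A$ containing the constants, and to $\infty$ elsewhere.
- The *information schedule* is a deterministic nondecreasing function $\tau:[0,t]\to[0,t]$. At time $s$ the investor knows $W$ up to time $\tau(s)$. *Complete foresight* means $\tau\equiv t$.

Thus maintaining constant weights is free, as in [20]. Adding a constant $x$ to a path $h$ does not change its cost, because $h+x$ is the limit of $(1-\epsilon)h+\epsilon(x/\epsilon)$ as $\epsilon\downarrow0$.

A *portfolio* is a Borel map $\pi:\Omega\to L_2([0,t],\mathbb R^n)$ such that, for each $s$, the restriction of $\pi(\omega)$ to $[0,s]$ depends only on the restriction of $\omega$ to $[0,\tau(s)]$. We require the supremum norm, the total variation and the cost of $\pi(\omega)$ to be bounded in $\omega$. The bounds may depend on $\pi$ and $t$ in any way. Portfolios form a convex set $\Pi$. The relative growth rate, net of the cost, is
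$$L^\pi_t=\frac1t\Big(\int_0^tM(\pi_s)\,ds+\int_0^tN(\pi_s)\cdot dW_s-C_t(\pi)\Big),$$
where the second integral is a pathwise Riemann–Stieltjes integral. We wish to evaluate
$$P_t^-(q)=\inf_{\pi\in\Pi}P(L_t^\pi\le q),\qquad P_t^+(q)=\sup_{\pi\in\Pi}P(L_t^\pi\ge q).$$

For processes $\xi$ and $\eta$, write $(\xi,\eta)=t^{-1}E\int_0^t\xi_s\cdot\eta_s\,ds$ and $\|\xi\|^2=(\xi,\xi)$. Let $\hat\xi_s=E(\xi_s\mid\mathcal F_s)$, so that $\hat\xi$ is the orthogonal projection of $\xi$ onto the progressively measurable processes. Define
$$\mu(\pi)=EL_t^\pi,\qquad \sigma(\pi)=\|N(\hat\pi)\|,\qquad g_t=\sup_{\pi\in\Pi}\mu(\pi)-w\ \ge0 .$$
The number $g_t$ is the gain in expected growth due to foresight.

Here is a heuristic. A rare event is produced by adding a drift $u$ to $W$, at an exponential price of $\|u\|^2/2$ per unit time. Whatever the investor knows, the drift may be taken adapted. It then shifts the mean return by $(N(\pi),u)=(N(\hat\pi),u)$, which is at most $\sigma(\pi)\|u\|$ in absolute value. This suggests the rates
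$$R_t^-(q)=\frac12\sup_{\pi\in\Pi}\Big(\frac{(\mu(\pi)-q)^+}{\sigma(\pi)}\Big)^2,\qquad R_t^+(q)=\frac12\inf_{\pi\in\Pi}\Big(\frac{(q-\mu(\pi))^+}{\sigma(\pi)}\Big)^2,$$
where $0/0=0$. The argument ignores the reaction of the portfolio to the drift, and it is wrong for individual portfolios. The next two theorems show that it gives the right answer after optimisation. For $\lambda<1$, put
$$\varphi_t(\lambda)=\sup_{\pi\in\Pi}\Big(\mu(\pi)+\frac\lambda2\sigma(\pi)^2\Big).\tag{2.1}$$

**Theorem 2.1.** *If $g_t<\infty$, then for every nonzero $\lambda<1$,*
$$\sup_{\pi\in\Pi}\frac1{\lambda t}\ln E\exp(\lambda tL^\pi_t)=\varphi_t(\lambda).$$

We call the setting *homogeneous* if $\tau(s)=\min(s+\Delta,t)$ for a fixed $\Delta\in[0,\infty]$ and the costs are superadditive:
$$C_{s+t}(h)\ge C_s(h|_{[0,s]})+C_t(h(s+\cdot))\qquad\text{for all }s,t>0 .$$
Speed limits, costs proportional to total variation, and quadratic costs on the speed are examples. Let $\Phi$ denote the standard normal distribution function.

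**Theorem 2.2.** *Suppose that $p^{(1)}\ne0$ and $\sup_{t\ge1}g_t<\infty$. Then $P_t^\pm(q)\le\exp(-tR_t^\pm(q))$ for all $t\ge1$ and all $q$. In addition, the following hold.*

1. *For every $q$,*
$$\lim_{t\to\infty}\Big(\frac1t\ln P_t^+(q)+R_t^+(q)\Big)=0 .$$
2. *Under complete foresight, for all $t\ge1$ and all $q$,*
$$P_t^-(q)\ge\Phi\Big(-\sqrt{2tR_t^-(q)}\Big).$$
3. *In the homogeneous setting, $\varphi_t$ converges to a function $\varphi$, and $R_t^+(q)\to\sup_{0\le\lambda<1}\lambda(q-\varphi(\lambda))$. If $\limsup_tR_t^-(q')<\infty$ for some $q'<q$, which is always so when $p^{(2)}\neq0$, then*
$$-\lim_{t\to\infty}\frac1t\ln P_t^-(q)=\lim_{t\to\infty}R_t^-(q)=\sup_{\lambda\le0}\lambda(q-\varphi(\lambda)).$$

By part 2, under complete foresight Roy's ratio determines the shortfall probability to within a factor $O(\sqrt t)$, as long as $R_t^-(q)$ stays bounded.

Let $J_q$ and $J'_q$ be the optimal shortfall and outperformance rates without foresight, as found in [20], and let $J_{q-}$ be the left limit of the former. Let $\bar J_q(g)$ and $\bar J'_q(g)$ be the same rates after the market is given one more asset, with Sharpe ratio $\sqrt{2g}$ and driven by an independent Wiener process.

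**Theorem 2.3.** *Suppose that $p^{(1)}\ne0$ and $\sup_{t\ge1}g_t<\infty$. Then, for all $t\ge1$ and all $q$,*
$$\bar J_q(g_t)\le R_t^-(q)\le J_{q-g_t},\qquad \bar J'_q(g_t)\le R_t^+(q)\le J'_{q-g_t}.\tag{2.2}$$
*Moreover, the following are equivalent:*

- *(a) $g_t\to0$;*
- *(b) $t^{-1}\ln P_t^+(q)\to-J'_q$ for some $q>w$;*
- *(c) $t^{-1}\ln P_t^-(q)\to-J_q$ for some $q<w$ with $J_{q-}<\infty$.*

*If they hold, then the convergence in (b) holds for all $q$, and that in (c) holds for all $q$ with $J_{q-}<\infty$.*

For the last result, write $\varphi_t=\varphi^\circ+\psi_t$, where
$$\varphi^\circ(\lambda)=\sup_{x\in\mathbb R^n}\Big(M(x)+\frac\lambda2|N(x)|^2\Big)=w+\frac{\lambda|p^{(1)}|^2}{2(1-\lambda)}+\frac{\lambda|p^{(2)}|^2}2 .$$
The bounds (2.2) will come from the inequalities
$$\lambda g_t\le\lambda\psi_t(\lambda)\le\frac{\lambda g_t}{1-\lambda},\qquad\lambda<1,\tag{2.3}$$
neither of which can be improved in general (see Section 7). Symmetry improves the second one.

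**Theorem 2.4.** *Suppose that foresight is complete, that the cost is a constraint with $\mathcal A=-\mathcal A$, and that $g_t<\infty$. Then*
$$\lambda\psi_t(\lambda)\le-g_t\ln(1-\lambda)\qquad\text{for all }\lambda<1 .$$
*Equality holds if $\mathcal A$ is a finite-dimensional linear space of functions of bounded variation.*

An example of equality is the class of weights that are reset on a fixed calendar. Among symmetric classes with the same gain, it therefore has the best outperformance rate and the worst shortfall rate at every threshold.

## 3 Analysing the mean–variance problem

Throughout this section $g_t<\infty$.

**Lemma 3.1.** *The function $\psi_t$ is convex and nondecreasing, does not depend on $a,r,\alpha,\beta$, and satisfies $\psi_t(0)=g_t$ and (2.3).*

*Proof.* Write $\pi=x+\xi$, where $x\in\mathbb R^n$, $\xi\in\Pi$ and $E\int_0^t\xi_s\,ds=0$. Put
$$U(\xi)=\frac1tE\Big(\int_0^tb^T\xi_s\cdot dW_s-C_t(\xi)\Big).$$
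Then
$$\mu(\pi)=M(x)+U(\xi)-\tfrac12\|b^T\xi\|^2,\qquad\sigma(\pi)^2=|N(x)|^2+\|b^T\hat\xi\|^2.\tag{3.1}$$
Since $x$ and $\xi$ vary independently,
$$\psi_t(\lambda)=\sup_\xi\Big(U(\xi)-\tfrac12\|b^T\xi\|^2+\tfrac\lambda2\|b^T\hat\xi\|^2\Big).\tag{3.2}$$
This gives everything except the second inequality in (2.3).

The function $U$ is concave and $U(0)=0$, so $U(\eta\xi)\ge\eta U(\xi)$ for $\eta\in[0,1]$. Also $\|b^T\hat\xi\|\le\|b^T\xi\|$. If $0<\lambda<1$, use $(1-\lambda)\xi$ in the supremum defining $\psi_t(0)$. This yields
$$g_t\ge(1-\lambda)\Big(U(\xi)-\tfrac{1-\lambda}2\|b^T\xi\|^2\Big),$$
and hence $g_t\ge(1-\lambda)\psi_t(\lambda)$. If $\lambda<0$, use $\xi/(1-\lambda)$ in (3.2) to obtain $\psi_t(\lambda)\ge g_t/(1-\lambda)$. ∎

**Lemma 3.2.** *For every $\pi\in\Pi$,*
$$\mu(\pi)\le w+2g_t-\tfrac14\|N(\pi)+p\|^2.\tag{3.3}$$
*The function $\varphi_t$ is differentiable, and $\sigma(\pi^k)^2\to2\varphi_t'(\lambda)$ along every maximising sequence in (2.1). With $\kappa=\min(1,1-\lambda)$ and $|\delta|\le\kappa/4$,*
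$$0\le\varphi_t(\lambda+\delta)-\varphi_t(\lambda)-\delta\varphi_t'(\lambda)\le4\delta^2\varphi_t'(\lambda)/\kappa.\tag{3.4}$$

*Proof.* Let $F_\lambda=\mu+\lambda\sigma^2/2$. Evaluating $F_\lambda$ at the midpoint of two portfolios gives
$$F_\lambda(\pi)+F_\lambda(\pi')\le2\varphi_t(\lambda)-\tfrac\kappa4\|b^T(\pi-\pi')\|^2 .$$
The choice $\lambda=0$, $\pi'=x_0$ yields (3.3).

The same inequality shows that all maximising sequences converge in norm to one process $\pi^\lambda$, which need not belong to $\Pi$. Put $\sigma_\lambda=\|N(\hat\pi^\lambda)\|$. For $\pi\in\Pi$ and $d=\|b^T(\pi-\pi^\lambda)\|$, we have
$$F_\lambda(\pi)\le\varphi_t(\lambda)-\tfrac\kappa4d^2,\qquad|\sigma(\pi)^2-\sigma_\lambda^2|\le2\sigma_\lambda d+d^2 .$$
Therefore
$$F_{\lambda+\delta}(\pi)-\varphi_t(\lambda)-\tfrac\delta2\sigma_\lambda^2\le|\delta|\sigma_\lambda d-\tfrac\kappa8d^2\le2\delta^2\sigma_\lambda^2/\kappa .$$
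The left side tends to zero along a maximising sequence for $F_\lambda$. Hence $\varphi_t'(\lambda)=\sigma_\lambda^2/2$ and (3.4) holds. ∎

**Lemma 3.3.** *If $p^{(1)}\ne0$, then*
$$R_t^-(q)=\sup_{\lambda\le0}\lambda(q-\varphi_t(\lambda)),\qquad R_t^+(q)=\sup_{0\le\lambda<1}\lambda(q-\varphi_t(\lambda)).$$

*Proof.* For $\lambda\le0$, the quantity $\lambda(q-\varphi_t(\lambda))$ is the supremum over $\pi$ of $\lambda(q-\mu(\pi))-\lambda^2\sigma(\pi)^2/2$. Exchanging the suprema gives the first formula.

For $\lambda\ge0$ it is the infimum of the same expression, which gives "$\ge$" in the second formula. If $q<\varphi_t(0)$, both sides vanish. Otherwise, note that $\varphi_t'>0$ and that $\varphi_t(\lambda)\to\infty$ as $\lambda\uparrow1$, because $p^{(1)}\ne0$. So there is $\lambda\in[0,1)$ with $\varphi_t(\lambda)+\lambda\varphi_t'(\lambda)=q$. Along a maximising sequence for this $\lambda$, we have $\sigma^2\to2\varphi_t'(\lambda)$ and $q-\mu\to2\lambda\varphi_t'(\lambda)$. Thus $R_t^+(q)\le\lambda^2\varphi_t'(\lambda)=\lambda(q-\varphi_t(\lambda))$. ∎

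## 4 Proof of Theorem 2.1

Let $\mathcal H$ be the Hilbert space of progressively measurable $\mathbb R^m$-valued processes with $\|u\|<\infty$. Put $\Theta_u\omega=\omega+\int_0^\cdot u_s(\omega)\,ds$, and let $H$ denote relative entropy. We use three known results.

- *The Boué–Dupuis formula* [3]. For bounded Borel $f$, $\ln Ee^f=\sup_{u\in\mathcal H}\big(Ef\circ\Theta_u-t\|u\|^2/2\big)$.
- *Föllmer's representation* ([9], see also Lehec [11]). If $H(Q|P)<\infty$, there is a progressively measurable $v$ such that $W-\int_0^\cdot v_s\,ds$ is an $(\mathcal F_s)$-Wiener process under $Q$, and $H(Q|P)=\frac12E_Q\int_0^t|v_s|^2ds$.
- *The minimax theorem* (Fan [8], in its form with compact level sets). Let $f(x,y)$ be a real function on a product of convex sets, convex in $x$ and concave in $y$. If all sets $\{x:f(x,y)\le z\}$ are compact in some Hausdorff topology, then $\min_x\sup_yf=\sup_y\min_xf$.

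Let $\mathcal D$ be the set of drifts $u_s=\sum_if_i\,1_{(t_i,t_{i+1}]}(s)$, where $(t_i)$ is a finite deterministic partition of $[0,t]$ and $f_i$ is a bounded function of the path up to $t_i$, Lipschitz in the supremum norm. This set is dense in $\mathcal H$.

**Lemma 4.1.** *If $f$ is Borel and $|f(\omega)|\le K(1+\sup_s|\omega_s|)$, then*
$$\ln Ee^f=\sup_{u\in\mathcal D}\Big(Ef\circ\Theta_u-\frac t2\|u\|^2\Big).$$

*Proof.* The inequality "$\ge$" follows from Girsanov's theorem and Jensen's inequality. For bounded continuous $f$, equality follows from the Boué–Dupuis formula and the density of $\mathcal D$.

In general, choose bounded continuous $f_k$ that obey the same growth bound and converge to $f$ a.s. Let $u^k\in\mathcal D$ be within $1/k$ of optimal for $f_k$. The growth bound implies that the norms $\|u^k\|$ are bounded. By the inequality already proved, for every $\rho>0$,
$$E|f_k-f|\circ\Theta_{u^k}\le\frac1\rho\Big(\ln Ee^{\rho|f_k-f|}+\frac t2\|u^k\|^2\Big).$$
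Letting $k\to\infty$ and then $\rho\to\infty$ shows that the left side tends to zero. Since $Ee^{f_k}\to Ee^f$, the lemma follows. ∎

For $u\in\mathcal D$, the equation $\Theta_u\omega=\omega'$ can be solved for $\omega$ on one interval of the partition after another. So $\Theta_u$ is a Borel bijection of $\Omega$, and both it and its inverse are nonanticipating. It follows that $\pi\mapsto\pi\circ\Theta_u$ *is a bijection of $\Pi$*. This is where we use that the information schedule is deterministic. Moreover,
$$L_t^\pi\circ\Theta_u=L_t^{\pi\circ\Theta_u}+\frac1t\int_0^tN(\pi_s\circ\Theta_u)\cdot u_s\,ds.\tag{4.1}$$
Define, for $u\in\mathcal H$,
$$V_t(u)=\sup_{\pi\in\Pi}\big(\mu(\pi)+(N(\pi),u)\big)=\sup_{\pi\in\Pi}\big(\mu(\pi)+(N(\hat\pi),u)\big).$$
By (3.3), this convex function is bounded on bounded sets, so it is continuous. By (4.1) and the bijection,
$$\sup_{\pi\in\Pi}EL_t^\pi\circ\Theta_u=V_t(u),\qquad u\in\mathcal D.\tag{4.2}$$

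Denote the left side in Theorem 2.1 by $\mathcal V$. Suppose that $0<\lambda<1$. By Lemma 4.1 and (4.2),
$$\mathcal V=\sup_{u\in\mathcal D}\Big(V_t(u)-\frac{\|u\|^2}{2\lambda}\Big).$$
Maximising first over $u$ and then over $\pi$ gives $\varphi_t(\lambda)$.

Suppose that $\lambda<0$. Lemma 4.1, (4.2) and the continuity of $V_t$ give the inequality in
$$\mathcal V\le\min_{u\in\mathcal H}\Big(V_t(u)+\frac{\|u\|^2}{2|\lambda|}\Big)=\varphi_t(\lambda).\tag{4.3}$$
The equality is the minimax theorem for the weak topology of $\mathcal H$, which applies because $\mu$ is concave.

It remains to prove that $\mathcal V\ge\varphi_t(\lambda)$. Let $Q^\pi$ have density proportional to $\exp(\lambda tL_t^\pi)$. The conditions $H(Q|P)<\infty$ and $H(Q|Q^\pi)<\infty$ are equivalent, since $L_t^\pi$ has all exponential moments. For such $Q$,
$$E_QL_t^\pi+\frac{H(Q|P)}{|\lambda|t}=\frac1{\lambda t}\ln Ee^{\lambda tL_t^\pi}+\frac{H(Q|Q^\pi)}{|\lambda|t}.$$
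This function is concave in $\pi$. It is convex in $Q$, with level sets that are compact for weak convergence. A second use of the minimax theorem provides $Q$ with
$$\mathcal V=\sup_{\pi\in\Pi}E_QL_t^\pi+\frac{H(Q|P)}{|\lambda|t}.$$

Let $v$ be the Föllmer drift of $Q$ and let $B=W-\int_0^\cdot v_s\,ds$. Define $B^k$ in the same way, with $v_s$ replaced by zero once $\int_0^s|v|^2$ exceeds $k$. Each $B^k$ is a nonanticipating map of $\Omega$ into itself, so $\pi\circ B^k\in\Pi$ for every $\pi\in\Pi$. Also $Q(B^k=B)\to1$. By dominated convergence,
$$E_QL_t^{\pi\circ B^k}\to\mu(\pi)+\frac1tE_Q\int_0^tN(\pi_s\circ B)\cdot v_s\,ds .$$
Under $Q$, the increments of $B$ after time $s$ are independent of $\mathcal F_s$. We may therefore replace $\pi_s\circ B$ by $\hat\pi_s\circ B$ in the last integral. Completing the square,
$$\mathcal V\ge\mu(\pi)+\frac1tE_Q\int_0^t\Big(N(\hat\pi_s\circ B)\cdot v_s+\frac{|v_s|^2}{2|\lambda|}\Big)ds\ge\mu(\pi)+\frac\lambda2\sigma(\pi)^2 .$$
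Since $\pi$ is arbitrary, the proof is complete. ∎

## 5 Proofs of Theorems 2.2 and 2.3

The bounds $P_t^\pm(q)\le\exp(-tR_t^\pm(q))$ follow from Markov's inequality, Theorem 2.1 and Lemma 3.3.

By Lemma 3.1, the convex functions $\varphi_t$, $t\ge1$, are locally uniformly bounded. Every sequence of horizons tending to infinity thus has a subsequence along which $\varphi_t$ converges locally uniformly to some $\varphi$. By (3.4), the second differences of $\varphi$ are locally $O(\delta^2)$. Hence $\varphi$ is continuously differentiable and $\varphi_t'\to\varphi'$. We write $\Lambda(\lambda)=\lambda\varphi(\lambda)$.

*Proof of part 1 of Theorem 2.2.* We work along such a subsequence and use a change of measure as in Pham [19]. The set of $\lambda\in(0,1)$ with $\Lambda'(\lambda)>q$ is nonempty, because $\Lambda'\ge\varphi\ge\varphi^\circ$ on $(0,1)$. Take $\lambda$ in this set. By Theorem 2.1, there are portfolios $\pi=\pi^t$ with $t^{-1}\ln E\exp(\lambda tL_t^\pi)\to\Lambda(\lambda)$.

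Let $Q_t$ have density proportional to $\exp(\lambda tL_t^\pi)$. For small $|\delta|$, Theorem 2.1 also gives
$$\limsup\frac1t\ln E_{Q_t}\exp(\delta tL_t^\pi)\le\Lambda(\lambda+\delta)-\Lambda(\lambda).$$
It follows that $L_t^\pi\to\Lambda'(\lambda)$ in $Q_t$-probability. Changing the measure back,
$$\limsup\Big(-\frac1t\ln P_t^+(q)\Big)\le\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\lambda(q-\varphi(\lambda))+\lambda(\Lambda'(\lambda)-q).\tag{5.1}$$

Let $\lambda$ tend to the infimum of the set. There either $\lambda=0$ or $\Lambda'(\lambda)=q$, so the last term of (5.1) tends to zero. On the other hand,
$$\sup_{0\le\lambda<1}\lambda(q-\varphi(\lambda))\le\liminf R_t^+(q),\qquad R_t^+(q)\le-\frac1t\ln P_t^+(q).$$
So $R_t^+(q)$ and $-t^{-1}\ln P_t^+(q)$ both converge to this supremum along the subsequence. Part 1 follows. ∎

*Proof of part 2.* Let $L^*$ be the pathwise supremum of $L_t^h$ over deterministic $h$ of bounded variation and finite cost. On sets where the supremum norm and the variation are bounded, $L_t^h(\omega)$ is a continuous function of $(h,C_t(h))\in L_2\times\mathbb R$. The supremum can therefore be taken over a countable set $\{h^1,h^2,\dots\}$.

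Choosing the best of $h^1,\dots,h^k$ is a portfolio, and its return increases to $L^*$. Every portfolio has $L_t^\pi\le L^*$. By monotone convergence and Theorem 2.1,
$$P_t^-(q)=P(L^*\le q),\qquad EL^*=w+g_t,\qquad\ln Ee^{\lambda tL^*}=\lambda t\varphi_t(\lambda).\tag{5.2}$$

Since $L^*$ is a convex function of $W$, Ehrhard's inequality [7] shows that $\chi(y)=\Phi^{-1}(P(L^*\le y))$ is concave. We use this fact in the manner of Paouris and Valettas [17]. If $q$ is below the essential infimum of $L^*$, then $R_t^-(q)=\infty$ and there is nothing to prove. The claim is also clear if $\chi(q)\ge0$.

Otherwise, take $y>q$ with $\chi(y)=-z<0$. A supporting line of $\chi$ at $y$ shows that $L^*$ stochastically dominates $y+s(z+\zeta)$ for some $s>0$, where $\zeta$ is standard normal. With $\lambda t=-z/s$, we get $Ee^{\lambda t(L^*-y)}\le e^{-z^2/2}$. By (5.2) and Lemma 3.3,
$$tR_t^-(q)\ge tR_t^-(y)\ge\chi(y)^2/2 .$$
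Letting $y\downarrow q$ completes the proof. ∎

With partial foresight no portfolio need be best on every path, and we need a bound that is uniform over $\Pi$.

**Lemma 5.1.** *Let $\sup_{t\ge1}g_t<\infty$. Suppose that drifts $u^t\in\mathcal D$ satisfy, with $K$ independent of $t$, the bounds $|u^t|\le K$ and*
$$\int_0^t\Big|u^t_s\Big(\omega+\int_0^\cdot v\Big)-u_s^t(\omega)\Big|^2ds\le K^2\int_0^t|v_s|^2ds\qquad(\omega\in\Omega,\ v\in L_2).$$
*Suppose also that $t^{-1}\int_0^t|u_s^t|^2ds\to z^2$ in probability and that $\limsup_tV_t(u^t)<q$. Then $\liminf_tt^{-1}\ln P_t^-(q)\ge-z^2/2$.*

*Proof.* Write $u=u^t$. Fix $\pi\in\Pi$ and put $Y=L_t^\pi\circ\Theta_u$. For $\rho\in\Pi$, let $A(\rho)=\mu(\rho)+(N(\rho),u)$. Given $v\in\mathcal D$, take $\rho=\pi\circ\Theta_u\circ\Theta_v$. Two applications of (4.1) give
$$EY\circ\Theta_v=\mu(\rho)+(N(\rho),v+u\circ\Theta_v)\le A(\rho)+(1+K)\|N(\rho)\|\,\|v\|.$$
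By Lemma 4.1, for $\epsilon>0$ and $\eta=4\epsilon(1+K)^2$,
$$\frac1{\epsilon t}\ln Ee^{\epsilon tY}\le\sup_{\rho\in\Pi}\Big(A(\rho)+\frac\eta8\|N(\rho)\|^2\Big).$$

By (3.3), $A(\rho)+\|N(\rho)\|^2/8\le K_1$ for a constant $K_1$ independent of $\rho$ and $t$. For $\eta\le1$, the right side is thus at most $(1-\eta)V_t(u)+\eta K_1$. For small $\epsilon$ the upper limit of this bound is less than $q$. Hence $P(Y\le q)\to1$ uniformly in $\pi$.

Finally, Girsanov's theorem gives
$$P(L_t^\pi\le q)=E\,1_{\{Y\le q\}}\exp\Big(-\int_0^tu_s\cdot dW_s-\frac12\int_0^t|u_s|^2ds\Big).$$
The exponent does not depend on $\pi$ and, divided by $t$, converges to $-z^2/2$ in probability. ∎

*Proof of part 3.* Consider a portfolio on $[0,s+t]$. If the increments of $W$ on one of the intervals $[0,s]$ and $[s,s+t]$ are frozen, the restriction to the other interval is a portfolio for that interval. Let $u\oplus u'$ be the drift that applies $u$ to the first interval and $u'$ to the increments on the second. Superadditivity of the costs gives
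$$(s+t)V_{s+t}(u\oplus u')\le sV_s(u)+tV_t(u').\tag{5.3}$$

By (4.3) and (5.3), $t\varphi_t(\lambda)$ is subadditive in $t$ for $\lambda<0$. For $\lambda\ge0$, the same freezing argument applies directly to (2.1), because extra conditioning can only increase the mean of $\sigma^2$. Fekete's lemma shows that $\varphi_t\to\varphi$ as $t\to\infty$. The limit of $R_t^+(q)$ was identified in the proof of part 1. If $p^{(2)}\ne0$, then $\sigma\ge|p^{(2)}|$, so $R_t^-(q')$ is bounded for every $q'$.

The hypothesis on $q'$ and Lemma 3.3 imply that $\Lambda'(\lambda)\le\varphi(\lambda)<q$ for all sufficiently negative $\lambda$. Take any $\lambda<0$ with $\Lambda'(\lambda)<q$. For a horizon $T\ge1$, let $u$ be the minimiser in (4.3). The function
$$\lambda'\mapsto V_T(u)-\frac{\|u\|^2}{2\lambda'}$$
dominates $\varphi_T$ on $(-\infty,0)$ and touches it at $\lambda$. Comparing derivatives,
$$\tfrac12\|u\|^2=\lambda^2\varphi_T'(\lambda),\qquad V_T(u)=\varphi_T(\lambda)+\lambda\varphi_T'(\lambda).$$
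Given $\epsilon>0$, we take $T$ large and then approximate $u$ from $\mathcal D$. This gives $u\in\mathcal D$ with $V_T(u)<q$ and $\|u\|^2/2\le\lambda^2\varphi'(\lambda)+\epsilon$.

For $t=kT+T'$ with $T\le T'<2T$, let $u^t=u\oplus\dots\oplus u\oplus0$, with $k$ copies of $u$. By (5.3), $\limsup_tV_t(u^t)\le V_T(u)<q$. The Lipschitz condition of Lemma 5.1 holds on each block with the same constant, hence on $[0,t]$. The law of large numbers gives the remaining condition, with $z=\|u\|$. Letting $\epsilon\to0$, we conclude that
$$\limsup_{t\to\infty}\Big(-\frac1t\ln P_t^-(q)\Big)\le\lambda^2\varphi'(\lambda)=\lambda(q-\varphi(\lambda))+\lambda(\Lambda'(\lambda)-q).$$
Now let $\lambda$ tend to the supremum of $\{\lambda<0:\Lambda'(\lambda)<q\}$ and finish as after (5.1). ∎

*Proof of Theorem 2.3.* By Lemmas 3.1 and 3.2 of [20], $J_q$ and $J'_q$ are the values of $R_t^-(q)$ and $R_t^+(q)$ when only deterministic constant portfolios are allowed. They are therefore given by our Lemma 3.3 with $\varphi^\circ$ in place of $\varphi_t$. The extra asset adds $g$ to $w$ and $2g$ to $|p^{(1)}|^2$, so it adds $g/(1-\lambda)$ to $\varphi^\circ$. Thus (2.2) follows from (2.3).

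Suppose that $g_t\to0$. Then $\varphi_t\to\varphi^\circ$, and the proof of part 1 above gives the convergence in (b) for all $q$. Also $P_t^-(q)\le e^{-tJ_q}$, since $R_t^-(q)\ge J_q$. For a constant drift $v$, (3.1) gives
$$V_t(v)=\sup_x\big(M(x)+N(x)\cdot v\big)+g_t .$$
By formula (3.3) of [20], $J_{q'}$ is the infimum of $|v|^2/2$ over those $v$ for which this supremum is at most $q'$. Lemma 5.1 thus yields $\liminf t^{-1}\ln P_t^-(q)\ge-J_{q-}$. When $J_{q-}$ is finite it equals $J_q$, by Lemma 3.1 of [20]. This proves the convergence in (c).

Suppose instead that $g_t\ge g>0$ along a sequence of horizons tending to infinity. For $q>w$, we have $R_t^+(q)\le J'_{q-g}<J'_q$ along it, so (b) fails by Theorem 2.2. For $q<w$ with $J_{q-}<\infty$, the supremum of $\lambda(q-\varphi^\circ(\lambda))$ over $\lambda\le0$ is attained at some $\lambda<0$. Then
$$R_t^-(q)\ge J_q+\frac{|\lambda|g}{1-\lambda}$$
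along the sequence, so (c) fails. ∎

## 6 Proof of Theorem 2.4

We first prove a finite-dimensional inequality. Its case $\lambda>0$ can also be deduced from the Poincaré inequality for even functions of Cordero-Erausquelin, Fradelizi and Maurey [5]. The argument below covers both signs.

**Lemma 6.1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex with $\mathcal K=-\mathcal K$, and let $G(y)=\max_{h\in\mathcal K}(h\cdot y-|h|^2/2)$. If $\zeta$ is a standard normal vector, then*
$$Ee^{\lambda G(\zeta)}\le(1-\lambda)^{-EG(\zeta)}\qquad\text{for all }\lambda<1 .$$

*Proof.* Let $\lambda\ne0$, and let $B$ be a $d$-dimensional Wiener process on $[0,1]$. For a $\mathcal K$-valued functional $\xi$ of $B$, put
$$F(\xi)=E\,\xi\cdot B_1-\frac12E|\xi|^2+\frac\lambda2\int_0^1E\big|E(\xi\mid\mathcal F^B_s)\big|^2ds .$$
Apply Lemma 4.1 to $\lambda G(B_1)$ and complete the square in the drift. This shows that $\lambda^{-1}\ln Ee^{\lambda G(B_1)}$ is at most $\sup F$ when $\lambda>0$, and at least $\sup F$ when $\lambda<0$. Put
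$$k_s=1-\lambda(1-s),\qquad\iota=\int_0^1\frac{ds}{k_s}=-\frac{\ln(1-\lambda)}\lambda,\qquad\zeta=\int_0^1\frac{dB_s}{\sqrt{\iota k_s}} .$$
The vector $\zeta$ is standard normal. It suffices to show that $\sup F\le\iota\,EG(\zeta)$ for $\lambda>0$ and that $\sup F\ge\iota\,EG(\zeta)$ for $\lambda<0$.

The functional $F$ is concave and invariant under $\xi\mapsto-\xi(-B)$. We may therefore restrict attention to $\xi$ with mean zero. Write $\xi=\int_0^1Z_s\,dB_s$, and set $A_s=E\operatorname{tr}Z_s$ and $D_s=E\operatorname{tr}Z_sZ_s^T$. Then
$$F(\xi)=\int_0^1\big(A_s-\tfrac12k_sD_s\big)\,ds .$$

For a deterministic function $\eta:[0,1]\to[0,1]$ and an independent copy $B'$ of $B$, define
$$\tilde B=\int_0^\cdot\eta\,dB+\int_0^\cdot\sqrt{1-\eta^2}\,dB',\qquad\xi^\eta=E\big(\xi(\tilde B)\mid B\big).$$
The vector $\xi^\eta$ is $\mathcal K$-valued and has mean zero. Its integrand is $\eta_sE(Z_s(\tilde B)\mid\mathcal F_s^B)$. So passing from $\xi$ to $\xi^\eta$ replaces $A_s$ by $\eta_sA_s$, and $D_s$ by at most $\eta_s^2D_s$.

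If $\lambda>0$, then $k\le1\le\iota$ and we may take $\eta=\sqrt{k/\iota}$. For any $\xi$ with mean zero,
$$EG(\zeta)\ge E\,\xi^\eta\cdot\zeta-\tfrac12E|\xi^\eta|^2\ge\int_0^1\Big(\frac{A_s}\iota-\frac{k_sD_s}{2\iota}\Big)ds=\frac{F(\xi)}\iota .$$

If $\lambda<0$, then $\iota\le1\le k$ and we may take $\eta=\sqrt{\iota/k}$. Let $\xi$ be the point of $\mathcal K$ nearest to $\zeta$. It attains the maximum in $G(\zeta)$ and has mean zero by symmetry. Since $\xi$ is a function of $\zeta$, Gaussian regression gives $A_s=(\iota k_s)^{-1/2}E\,\xi\cdot\zeta$. Hence
$$F(\xi^\eta)\ge\iota\,E\,\xi\cdot\zeta-\frac\iota2E|\xi|^2=\iota\,EG(\zeta).\qquad∎$$

We now prove the theorem. By Lemma 3.1, we may assume that $a=r\mathbf 1$, $\alpha=r$ and $\beta=0$, so that $\varphi^\circ=0$. The derivation of (5.2) used only that $g_t<\infty$. It shows that
$$G=\sup_h\Big(\int_0^tb^Th_s\cdot dW_s-\frac12\int_0^t|b^Th_s|^2ds\Big),$$
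with $h$ ranging over the elements of $\mathcal A$ of bounded variation, satisfies $EG=tg_t$ and $\ln Ee^{\lambda G}=\lambda t\psi_t(\lambda)$.

Restrict the supremum to the convex hull of $\pm h^1,\dots,\pm h^k$, with the $h^j$ as in Section 5. The resulting variables have the form in Lemma 6.1 and increase to $G$. This proves the inequality. If $\mathcal A$ is a linear space of dimension $d$ consisting of functions of bounded variation, then $2G$ is chi-square with $d$ degrees of freedom, and equality holds. ∎

## 7 Concluding remarks

We assume that $p^{(1)}\ne0$ whenever decay rates are mentioned.

**The original heuristic.** In [20], a fixed class $\mathcal A$ of functions on $[0,1]$ is stretched to $[0,t]$ and foresight is complete. Suppose that $\mathcal A$ is closed and convex, contains the constants, and has $g_1<\infty$. By Brownian scaling, for $t\ge1$,
$$g_t=E\sup_h\Big(\frac1{\sqrt t}\int_0^1b^Th_s\cdot dW_s-\frac12\int_0^1|b^Th_s|^2ds\Big)\le\frac{g_1}{\sqrt t}.$$
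Theorem 2.3 thus confirms the heuristic for such classes, with no continuity assumption. For the class of constants, this agrees with Cover's finding [6] that the best constant portfolio in hindsight has no exponential advantage.

**Speed limits and proportional costs.** Take the constraint $|\dot\pi_s|\le\rho$ and a look-ahead $\Delta$, with $\rho,\Delta>0$. Integration by parts bounds $g_t$ for $1\le t\le2$, and subadditivity bounds it for all $t\ge1$. Now split time into intervals of length $\min(\Delta,1)$. On each, hold a small tent-shaped position in one asset on top of $x_0$, with the favourable sign. The gain is linear in the height of the tent and the loss is quadratic, so $\lim g_t>0$. Hence any look-ahead, combined with any speed limit, strictly improves the rates at all the thresholds named in (b) and (c) of Theorem 2.3.

For one asset, complete foresight and a cost proportional to total variation, $tg_t$ is by convex duality half the expected energy of a taut string. Its growth was studied by Lifshits and Setterqvist [14] and Schertzer [12], and the constant was found by Lifshits and Podchishchailov [13].

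**Quadratic costs.** Let $C_t(h)=\frac12\int_0^t\dot h_s\cdot\Gamma\dot h_s\,ds$ with $\Gamma$ positive definite, and let the look-ahead be $\Delta\in(0,\infty]$. Denote the eigenvalues of $c^{-1}\Gamma$ by $\epsilon_1^2,\dots,\epsilon_n^2$. A linear change of coordinates splits (3.2) into $n$ scalar problems with unit volatility and costs $\frac12\epsilon_i^2\int\dot h^2$.

In each of them, only the first Wiener chaos of $\xi$ contributes to $E\int\xi\,dW$, and the other components can only lower the objective. We may therefore take $\xi_s=\int f(s,\theta)\,dW_\theta$. Such processes are approximated by portfolios on discretising $\theta$ and truncating the increments of $W$. For each $\theta>\Delta$, the function $f=f(\cdot,\theta)$ vanishes up to time $\theta-\Delta$ and must maximise
$$f(\theta)-\frac12\int_0^\theta f^2-\frac{1-\lambda}2\int_\theta^tf^2-\frac{\epsilon_i^2}2\int_0^t\dot f^2 .$$
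The maximum is the reciprocal of
$$2\epsilon_i\Big(\coth\frac\Delta{\epsilon_i}+\sqrt{1-\lambda}\,\tanh\frac{(t-\theta)\sqrt{1-\lambda}}{\epsilon_i}\Big).$$
For $\theta<\Delta$, the first term is replaced by $\tanh(\theta/\epsilon_i)$. Averaging over $\theta$ and letting $t\to\infty$, we find
$$\varphi(\lambda)=w+\frac{\lambda|p^{(1)}|^2}{2(1-\lambda)}+\frac{\lambda|p^{(2)}|^2}2+\sum_{i=1}^n\frac1{2\epsilon_i\big(\coth(\Delta/\epsilon_i)+\sqrt{1-\lambda}\big)} .$$
Part 3 of Theorem 2.2 then gives both decay rates. The sum is a counterpart of the certainty equivalent computed in [1].

**Sharpness of (2.3).** Suppose that the weights may change only at multiples of $T$, that $t$ is such a multiple, and that the look-ahead is $\Delta\le T$. The same calculation gives
$$\lambda\psi_t(\lambda)=\frac n{2T}\ln\Big(1+\frac{\lambda\Delta}{(1-\lambda)T}\Big),\qquad g_t=\frac{n\Delta}{2T^2}.$$
As $T\to0$ with $g_t$ fixed, this approaches the upper bound in (2.3).

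Next, keep the calendar, let foresight be complete, and add the cost $\frac k2\int_0^t|b^T(h_s-\bar h)|^2ds$, where $\bar h$ is the time average of $h$. A chi-square computation gives
$$\lim_{t\to\infty}\lambda\psi_t(\lambda)=-\frac n{2T}\ln\Big(1-\frac\lambda{1+k}\Big).$$
As $k\to\infty$ with $(1+k)T$ fixed, this approaches the lower bound.

**Convexity is needed.** Let foresight be complete. Let the class consist of the constants plus one of $0,h^1,\dots,h^k$, where $k=\lceil e^t\rceil$ and the $b^Th^j$ are orthogonal step functions with zero integral and squared $L_2$ norm $10t$. The choice among them adds $(\sqrt{10t}\max_j\zeta_j-5t)^+$ to the logarithm of wealth, where the $\zeta_j$ are independent standard normal variables, independent of $W_t$. Since $\sqrt{20}<5$, we have $g_t\to0$.

However, a gain of $5t$ has probability $e^{-4t+o(t)}$. The outperformance rate is therefore at most $J'_{q-5}+4$. This is less than $J'_q$ for large $q$, because the slope of $J'$ tends to one. So (a) of Theorem 2.3 no longer guarantees the classical rates at all thresholds.

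**An open case.** We have not proved that $R_t^-(q)$ gives the exact shortfall rate when foresight is partial and the setting is not homogeneous. The upper bound on $P_t^-(q)$ and all of Theorem 2.3 do hold in that generality.
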